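\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\PAUKL}{\mathrm{PAUKL}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{A short proof of asymptotic unbiasedness in predictive risk estimation with Poisson data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of the theorem of Massa and Benvenuto that their estimator of the Kullback-Leibler predictive risk with Poisson data is asymptotically unbiased.
The proof consists of a shift of the summation index and two Taylor formulas in one variable, and it needs no tail estimate and no decomposition of the sample space.
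It gives an explicit bound on the bias for every mean value $\lambda$, under weaker hypotheses, and it improves the rate from $O(\|\lambda\|^{-1/2})$ to the optimal $O(\|\lambda\|^{-1})$.
We then verify the original hypotheses for the Expectation Maximization algorithm by a homogeneity argument, and we show that the weaker ones also hold when the forward matrix has zero entries.
\end{abstract}

\noindent\textit{Keywords:} predictive risk, Stein's Lemma, Poisson data, Kullback-Leibler divergence, Expectation Maximization

\section{Introduction}

The Expectation Maximization (EM) algorithm \cite{DLR} is a standard tool for reconstructing an image from photon counts, both in emission tomography \cite{SV} and in deconvolution \cite{Lucy,Rich}.
Its late iterates fit the noise, so it has to be stopped early.
A natural rule is to minimize an estimate of the predictive risk, i.e.\ of the expected Kullback-Leibler (KL) divergence between the mean $\lambda$ of the data and its prediction.
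For this purpose Massa and Benvenuto \cite{MB} introduced the Poisson Asymptotically Unbiased KL (PAUKL) estimator, modelled on Stein's Unbiased Risk Estimator \cite{Stein}.
Their main result \cite[Theorem 3.1]{MB} says that its bias is $O(\|\lambda\|^{-1/2})$ when the $M$ components of $\lambda$ grow at comparable rates.

Two lines of reasoning have led to estimators of this kind.
The first one expands the estimator around the mean of the data.
In this way Deledalle \cite[Theorem 4.3]{Del} estimated the KL risk, up to an unknown additive constant, with bias $O(1/n)$ for averages of $n$ observations, assuming a bounded derivative of order at least three.
The proof in \cite{MB}, which is the only proof of that theorem known to us, also follows this line.
There the Taylor remainder is evaluated at a random point which may be close to the origin.
Controlling it takes a Stirling-type bound, an estimate of the Poisson lower tail, a partition of $\N^M$ into $2^M$ regions and a discussion of four cases with moments of order six; a second estimate of the same type is then needed, and the constant term of PAUKL is taken from \cite{ZBZB}.
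The second line starts from the exact identity of Chen \cite{Chen} and Hudson \cite{Hud}, which gives risk estimators involving finite differences \cite[Theorem 4.2]{Del}.
Since these are expensive to compute, they are commonly replaced by derivatives as a numerical approximation: see \cite{LAO,LBU} for the quadratic loss and \cite[equation (6.2)]{Del} for the KL loss.
The resemblance between this last approximation and PAUKL is noted in \cite[section 5]{MB}.

In this work, we prove the whole theorem of \cite{MB} along the second line.
Once the Chen--Hudson identity is applied, Taylor's formula is needed only between two neighbouring lattice points $n$ and $n+e_i$.
Its remainder is at most a multiple of $1/((n_i+1)(n_i+2))$, and this factor is absorbed by the factorial in the Poisson weights.
Hence small counts need no separate treatment, and all the tail analysis disappears.
For the constant term we use an elementary polynomial bound on $x\log x$ borrowed from entropy estimation (see e.g.\ \cite{WY}), which we prove as well.
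These tools are known; our contribution is the observation that they give, in about one page, the full theorem with weaker hypotheses and the optimal rate.

Section 2 fixes the notation and recalls the result to be proved.
In section 3 we state a quantitative Stein's Lemma and the bound on the bias.
Section 4 deals with the EM algorithm, and section 5 contains our conclusions.
The proofs are collected in the Appendix.

\section{Mathematical formulation}

We write $\R_+=[0,+\infty)$, $\R_{++}=(0,+\infty)$ and $0\log 0=0$. The Euclidean norm is $\|\cdot\|$ and the canonical basis of $\R^M$ is $e_1,\dots,e_M$.
Throughout the paper, $Y$ is a random vector with independent Poisson components and mean $\lambda\in\R^M_{++}$.
The risk of an estimator $\hat\lambda\colon\R^M_+\to\R^M_{++}$ is $\E(\DKL(\lambda,\hat\lambda(Y)))$, where
\[
\DKL(u,v):=\sum_{i=1}^M\Big(u_i\log\frac{u_i}{v_i}+v_i-u_i\Big)\geq0 ,
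\]
and the estimator of this risk proposed in \cite{MB} is
\begin{equation}\label{paukl}
\PAUKL(Y):=\DKL(Y,\hat\lambda(Y))+\sum_{i=1}^M Y_i\,\partial_if_i(Y)-\frac M2 ,
\qquad f_i:=(\log\hat\lambda)_i .
\end{equation}
In \cite{MB} each of the functions $f=f_i$ is required to satisfy, for some $c,\varepsilon>0$, all indices $j,l$ and all $y\in\R^M_+$:
\begin{enumerate}[label=(\roman*)]
\item $\E(|Y_jf(Y)|)<+\infty$;
\item $f\in C^2(\R^M_+)$;
\item $|\partial_jf(y)|\leq c/(\|y\|+\varepsilon)$;
\item $|\partial_j\partial_lf(y)|\leq c/(\|y\|^2+\varepsilon)$.
\end{enumerate}
The conclusion of \cite[Theorem 3.1]{MB} is that
\begin{equation}\label{old}
\E(\DKL(\lambda,\hat\lambda(Y)))=\E(\PAUKL(Y))+O(\|\lambda\|^{-1/2})
\end{equation}
as $\|\lambda\|\to+\infty$ in any closed cone $\mathcal C\subset\R^M_{++}$.
Here, as in the proofs of \cite{MB}, closed means that the intersection of $\mathcal C$ with the unit sphere is compact.

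\section{Quantitative Stein's Lemma and bias of the KL risk estimator}

We begin with a version of the asymptotic Stein's Lemma of \cite{MB} which holds for every $\lambda$ and involves only one second derivative. Its proof is in the Appendix.

\begin{lemma}[Quantitative Stein's Lemma for Poisson variables]\label{stein}
Let $i\in\{1,\dots,M\}$, $K\geq0$ and $f\in C^2(\R^M_+)$ be such that:
\begin{enumerate}[label=(\alph*)]
\item $\E((1+Y_i)|f(Y)|)<+\infty$;
\item $|\partial_i^2f(y)|\leq K/(y_i+2)^2$ for all $y\in\R^M_+$.
\end{enumerate}
Then $Y_i\,\partial_if(Y)$ is integrable and
\[
\big|\E(Y_i\,\partial_if(Y))-\E((Y_i-\lambda_i)f(Y))\big|\leq\frac{K}{2\lambda_i} .
\]
\end{lemma}

From this Lemma we obtain the main result, also proved in the Appendix.

\begin{thm}[Bias of PAUKL]\label{main}
Suppose that, for every $i$, the function $f_i=(\log\hat\lambda)_i$ satisfies the hypotheses of Lemma \ref{stein} with index $i$ and constant $K$. Then
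\begin{equation}\label{bias}
\E(\PAUKL(Y))=\E(\DKL(\lambda,\hat\lambda(Y)))+B(\lambda),
\qquad
|B(\lambda)|\leq\Big(1+\frac K2\Big)\sum_{i=1}^M\frac1{\lambda_i} .
\end{equation}
In particular, if every $f_i$ satisfies \textup{(i)--(iv)}, then \eqref{old} holds in every closed cone $\mathcal C\subset\R^M_{++}$, with $O(\|\lambda\|^{-1})$ in place of $O(\|\lambda\|^{-1/2})$.
\end{thm}

The two expectations in \eqref{bias} are either both finite or both $+\infty$. They are finite under (iii), which makes $|f_i|$ grow at most logarithmically and $\hat\lambda$ at most polynomially.

We point out that the rate $\|\lambda\|^{-1}$ cannot be improved under (i)--(iv).
Indeed, for $M=1$ both $\hat\lambda(y)=1$ and $\hat\lambda(y)=y+1$ satisfy these conditions.
By formulas \eqref{taylor}--\eqref{split} of the Appendix and Jensen's inequality, the two biases differ by at least $\frac\lambda2\,\E((Y+2)^{-2})\geq\frac\lambda2(\lambda+2)^{-2}$, so they are not both $o(1/\lambda)$.

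\section{Predictive risk of the EM iterates}

In this section we apply Theorem \ref{main} to the EM algorithm; nothing here is used in its proof.
Let $H\in\R^{M\times N}$ have nonnegative entries and no zero row or column, let $b\in\R^M_{++}$ be the background, and let $R_0\in\R^N_{++}$ be a constant initial guess.
The iterates and the corresponding predictions are
\begin{equation}\label{em}
R_{k+1}(y):=\frac{R_k(y)}{H^T1}\,H^T\Big(\frac{y}{\hat\lambda_k(y)}\Big),
\qquad
\hat\lambda_k(y):=HR_k(y)+b ,
\end{equation}
where $1$ is the vector of ones and products and quotients of vectors act entry by entry.
For a strictly positive matrix, conditions (i)--(iv) are obtained in \cite[Propositions 4.1 and 4.2]{MB} by following the numerator and the denominator of the rational map $R_k$ along the iterations.
This computation can be avoided by scaling the background together with the data, which makes the iteration homogeneous.

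\begin{prop}\label{positive}
If all the entries of $H$ are positive, then, for every $k$, each component of $\log\hat\lambda_k$ is smooth and satisfies \textup{(i)--(iv)}.
\end{prop}

When $H$ has zero entries, (iii) and (iv) may fail: this happens for the identity matrix with $M\geq2$ and $k=1$.
As observed in \cite[section 5]{MB}, the matrices of the deconvolution experiments in that paper are not strictly positive.
The weaker hypotheses of Theorem \ref{main} cover this case.

\begin{prop}\label{zeros}
Without assuming that the entries of $H$ are positive, for every $k$ the estimator $\hat\lambda_k$ satisfies the hypotheses of Theorem \ref{main}, with $K$ depending only on $k$, $H$, $b$ and $R_0$.
\end{prop}

Both propositions are proved at the end of the Appendix.

\section{Conclusions}

The bias of PAUKL has two sources: the replacement of a unit finite difference by a derivative, and the replacement of $\E(\DKL(Y,\lambda))$ by $M/2$.
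Each of them is a sum of one-dimensional Taylor errors of size $O(1/\lambda_i)$, and this is all that the theorem of Massa and Benvenuto requires.
For the EM algorithm our bounds, like those of \cite{MB}, concern a fixed number $k$ of iterations.
The growth of $K$ with $k$, and the risk of the iterate selected from the data, remain to be studied.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{lemma}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The probability mass function $\pi_\lambda(n)=\prod_j e^{-\lambda_j}\lambda_j^{n_j}/n_j!$ of $Y$ satisfies $(n_i+1)\pi_\lambda(n+e_i)=\lambda_i\pi_\lambda(n)$.
Multiplying by $g(n+e_i)$ and summing over $n\in\N^M$ gives the Chen--Hudson identity
\begin{equation}\label{shift}
\E(Y_i\,g(Y))=\lambda_i\,\E(g(Y+e_i)) ,
\end{equation}
in which one side converges absolutely if and only if the other does.

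The next Lemma is an explicit form of the estimate of \cite{ZBZB}.

\begin{lemma}\label{half}
If $Z$ is a Poisson variable with mean $\mu>0$, then $|\E(Z\log(Z/\mu))-\frac12|\leq1/\mu$.
\end{lemma}

\begin{proof}
Let $\phi(x):=(1+x)\log(1+x)$ and $X:=(Z-\mu)/\mu$, so that $Z\log(Z/\mu)=\mu\,\phi(X)$.
Taylor's formula, extended to $x=-1$ by continuity, gives for $x\geq-1$
\[
\phi(x)-x-\frac{x^2}{2}+\frac{x^3}{6}
=\frac{x^4}{3}\int_0^1\Big(\frac{1-t}{1+tx}\Big)^3dt\ \in\ \Big[0,\frac{x^4}{3}\Big] ,
\]
because $1+tx\geq1-t$.
The first four central moments of $Z$ are $0$, $\mu$, $\mu$ and $3\mu^2+\mu$. Hence
\[
0\leq\mu\,\E(\phi(X))-\frac12+\frac1{6\mu}\leq\frac1\mu+\frac1{3\mu^2} ,
\]
which proves the claim for $\mu\geq2$.
For $\mu<2$ it is enough that $x\leq\phi(x)\leq x+x^2$, which gives $0\leq\mu\,\E(\phi(X))\leq1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{stein}]
For $n\in\N^M$, Taylor's formula at $n+e_i$ reads
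\begin{equation}\label{taylor}
f(n)=f(n+e_i)-\partial_if(n+e_i)+r(n),
\qquad r(n)=\tfrac12\,\partial_i^2f(n+t_ne_i),
\end{equation}
for some $t_n\in(0,1)$.
The variables $f(Y)$ and $f(Y+e_i)$ are integrable by (a) and \eqref{shift}, and $r$ is bounded by (b). So $\partial_if(Y+e_i)$ is integrable, and by \eqref{shift} so is $Y_i\,\partial_if(Y)$.
We put $n=Y$ in \eqref{taylor}, multiply by $\lambda_i$ and take expectations. By \eqref{shift},
\begin{equation}\label{exact}
\E(Y_i\,\partial_if(Y))-\E((Y_i-\lambda_i)f(Y))=\lambda_i\,\E(r(Y)) .
\end{equation}
Finally, (b) gives $|r(n)|\leq K/(2(n_i+1)(n_i+2))$, and therefore
\[
\lambda_i\,\E(|r(Y)|)\leq\frac{K}{2\lambda_i}\sum_{m=0}^{+\infty}\frac{e^{-\lambda_i}\lambda_i^{m+2}}{(m+2)!}\leq\frac{K}{2\lambda_i} . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By the definitions of $\DKL$ and $\PAUKL$,
\begin{equation}\label{split}
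\begin{split}
\PAUKL(Y)-\DKL(\lambda,\hat\lambda(Y))
={}&\sum_{i=1}^M\Big(Y_i\,\partial_if_i(Y)-(Y_i-\lambda_i)f_i(Y)\Big)\\
&+\sum_{i=1}^M\Big(Y_i\log\frac{Y_i}{\lambda_i}-\frac12\Big)
+\sum_{i=1}^M(Y_i-\lambda_i)(\log\lambda_i-1) .
\end{split}
\end{equation}
The $i$-th terms of the three sums are integrable, and their means are bounded in absolute value by $K/(2\lambda_i)$ (Lemma \ref{stein}), $1/\lambda_i$ (Lemma \ref{half}) and $0$, respectively. This proves \eqref{bias}.

Suppose now that (i)--(iv) hold.
Then (a) follows from (i), since $|f(n)|\leq|f(0)|+\sum_j|n_jf(n)|$ on $\N^M$.
Condition (b) follows from (iv) with $K=c(1+4/\varepsilon)$, since $(y_i+2)^2\leq(1+4/\varepsilon)(y_i^2+\varepsilon)$.
Moreover, by compactness the coordinates of the unit vectors of $\mathcal C$ are bounded below by some $\delta>0$, so $\sum_i1/\lambda_i\leq M/(\delta\|\lambda\|)$ on $\mathcal C$.
\end{proof}

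This completes the proof of the main result, and we turn to the EM algorithm.
Since $\hat\lambda_k\geq b$, no denominator in \eqref{em} vanishes, so $R_k$ and $\log\hat\lambda_k$ are smooth on $\R^M_+$.
Furthermore,
\[
(H^T1)\cdot R_{k+1}(y)=\sum_{l=1}^My_l\,\frac{(HR_k(y))_l}{(HR_k(y))_l+b_l}\leq\sum_{l=1}^My_l ,
\]
so $\hat\lambda_k$ grows at most linearly.
Thus (i), (ii) and (a) hold, and only the bounds on the derivatives remain to be checked.
As $\hat\lambda_0$ is constant, we may assume $k\geq1$.

\begin{proof}[Proof of Proposition \ref{positive}]
For $(y,s)\in Q:=\R^{M+1}_+\setminus\{0\}$ we define
\[
X_1(y,s):=R_1(y),\qquad L_k:=HX_k+sb,\qquad X_{k+1}:=\frac{X_k}{H^T1}\,H^T\Big(\frac{y}{L_k}\Big) ,
\]
so that $L_k(y,1)=\hat\lambda_k(y)$.
The map $R_1$ is linear with positive coefficients.
By induction, $X_k$ is smooth on $Q$, positively homogeneous of degree $1$, nonnegative, and positive where $y\neq0$: indeed these properties give $L_k>0$ on all of $Q$, and then they pass to $X_{k+1}$.
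Hence $\log L_k$ is smooth on $Q$ and $\log L_k(ty,ts)=\log t+\log L_k(y,s)$ for $t>0$.
Its derivatives of order $m\geq1$ are therefore homogeneous of degree $-m$.
They are bounded on the compact set of unit vectors of $Q$, so at $s=1$ they are bounded by a multiple of $(\|y\|^2+1)^{-m/2}$.
For $m=1,2$ this gives (iii) and (iv).
\end{proof}

\begin{proof}[Proof of Proposition \ref{zeros}]
Let $w_{lj}:=H_{lj}/(H^T1)_j$. With a second subscript denoting the component, \eqref{em} reads
\begin{equation}\label{comp}
R_{k+1,j}=\sum_{l=1}^Mw_{lj}\,R_{k,j}\,\frac{y_l}{\hat\lambda_{k,l}} .
\end{equation}
We first show that $y_l/\hat\lambda_{k,l}$ is bounded on $\R^M_+$ for every $k\geq1$ and every $l$.
For $y_l\leq1$ it is at most $1/b_l$.
Let $u_k:=(HR_k)_l$ and let $\gamma$ be the least nonzero $w_{lj}$.
Keeping only the $l$-th term in \eqref{comp} gives $u_{k+1}\geq\gamma\,y_l\,u_k/(u_k+b_l)$.
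As $u_0$ is a positive constant, by induction both $u_k$ and $u_{k+1}/y_l$ are bounded away from zero on $\{y_l\geq1\}$ for each $k\geq0$, as required.

Now fix $i$, and write $g\preceq v$ if there is a constant $C$ such that $(y_i+2)^m|\partial_i^mg|\leq Cv$ on $\R^M_+$ for $m=0,1,2$.
Such relations can be added and, by Leibniz's rule, multiplied.
Moreover, if $v>0$ and $v\preceq v$, then differentiating twice shows that $1/v\preceq1/v$ and that $\log v$ satisfies (b).

We claim that $R_{k,j}\preceq1+R_{k,j}$ for all $j$.
Since $b_l>0$, the claim implies $\hat\lambda_{k,l}\preceq\hat\lambda_{k,l}$ for all $l$, and hence the Proposition.
For $k=1$ it holds because $y_l\preceq1+y_l$ and $R_1$ is linear with nonnegative coefficients.
If it holds for some $k\geq1$, then \eqref{comp} gives
\[
R_{k+1,j}\preceq\sum_{l=1}^Mw_{lj}\,\frac{(1+R_{k,j})(1+y_l)}{\hat\lambda_{k,l}}
=R_{k+1,j}+\sum_{l=1}^Mw_{lj}\,\frac{1+R_{k,j}+y_l}{\hat\lambda_{k,l}} .
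\]
The last sum is bounded, because $\hat\lambda_{k,l}\geq b_l+H_{lj}R_{k,j}$ and $y_l/\hat\lambda_{k,l}$ is bounded. So the claim holds for $k+1$.
\end{proof}

\end{document}
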